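\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\title{\LARGE \bf On Private Partitions in Empirical Centroid Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{A.}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
Empirical Centroid Fictitious Play (ECFP) reduces the information needed for Fictitious Play (FP) by grouping interchangeable players into classes and tracking one average per class. Its convergence theory assumes that all players use the same grouping. A game with interchangeable players admits several valid groupings, and this paper asks whether each player may choose her own. The main contribution is a complete classification of such choices for identical interests games. With three or more players, ECFP keeps its robust learning property if and only if the players agree. Apart from one exceptional three-player configuration, disagreement can be repaired by a slowly sharpened logit response exactly when a simple merging procedure ends with all forecasts correct. In every remaining case, there is an open set of symmetric games and initial conditions for which no choice of near-best responses leads to equilibrium. In particular, for any number of players above two, learning can fail if each player omits herself from the centroid, or if one player uses classical FP while the others use ECFP.
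\end{abstract}

\section{Introduction}
Game-theoretic learning algorithms allow a group of agents to reach an equilibrium by repeatedly applying simple individual rules. In Fictitious Play (FP) \cite{brown}, each player best responds to the empirical distributions of her opponents' past actions. FP learns Nash equilibria in identical interests games \cite{monderer}, but every player must keep a separate record for every opponent.

Empirical Centroid FP (ECFP) \cite{ecfp} reduces this burden. The players are partitioned into classes of interchangeable players, and each opponent is forecast by the average empirical distribution, or centroid, of her class. Swenson, Kar and Xavier \cite{source} showed that ECFP learns mean-centric equilibria for every such partition. They also showed that learning is robust: it persists under general step sizes and under arbitrary vanishing errors in the best response.

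In these results a single partition is shared by all players. However, any refinement of a valid partition is again valid, and in a symmetric game every partition is valid. Players acting on their own have reasons to choose differently. Consider the following scenarios in a symmetric game:\\
(i) Each player removes her own history from the centroid, since she only needs to forecast her opponents.\\
(ii) One player has enough memory to run classical FP, while the others track a single centroid.

In both scenarios, each player's partition would guarantee learning if everyone adopted it. The focus of this paper is whether the players need to agree.

The closest earlier work is \cite{fptype}, which extends \cite{source} to algorithms with player-specific forecasts. It shows that such algorithms converge to the chain recurrent set of an associated differential inclusion, but its application to ECFP uses a shared centroid. The work \cite{kara} studies a variant of FP in which each player tracks action counts that exclude herself, and proves that it agrees with FP in anonymous polymatrix games. Equilibria among players who use their own coarse categories are studied in \cite{jehiel,azrieli}; see also \cite{weber}. In \cite{fudenberg}, conditions are given under which heterogeneous beliefs in stochastic FP become homogeneous; there the heterogeneity comes from private observations. To our knowledge, it has not been determined which combinations of partitions preserve learning.

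The main contribution of this paper is to answer this question for every number of players and every assignment of partitions to players (Theorem \ref{main}). There are exactly three possibilities. If the players agree, or if there are only two of them, then learning is robust in the sense of \cite{source}. If they disagree, but the assignment passes a combinatorial test that we call \emph{coherence}, then robustness is lost, yet a logit response still learns in every game. One further three-player assignment also behaves in this way. For all other assignments, including scenarios (i) and (ii) with three or more players, the process can be trapped away from equilibrium however the near-best responses are selected.

The paper is organized as follows. Section \ref{sec_prelims} introduces notation. Section \ref{sec_main} defines ECFP with private partitions and states the main result. Section \ref{sec_conv} proves the convergence statements and shows when they are not robust. Section \ref{sec_enf} shows that, in the remaining cases, players can be held in roles from which they perceive different games. Section \ref{sec_trap} uses these roles to construct a trapping set and completes the proof. Section \ref{sec_conclusion} concludes.

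\section{Preliminaries}
\label{sec_prelims}
\subsection{Game Theoretic Preliminaries}
We consider normal form games with player set $N=\{1,\ldots,n\}$, $n\geq 2$, and finite action sets $Y_i$. We assume:
\begin{assumption}
\label{a_util}
The players share one utility function $u:\prod_i Y_i\to\mathbb{R}$.
\end{assumption}
Let $\Delta_i$ be the set of mixed strategies of player $i$, let $\Delta^n:=\prod_i\Delta_i$, and let $U$ be the multilinear extension of $u$. The Euclidean distance from a point $p$ to a set $S$ is written $d(p,S)$.

A partition of $N$ is \emph{permutation invariant} if any two players in the same class have the same action set, and exchanging their actions never changes $u$. The game is \emph{symmetric} if the partition $\{N\}$ is permutation invariant.

\subsection{Repeated Play}
In round $t\geq1$, player $i$ takes an action $a_i(t)\in\Delta_i$. As in \cite{source,leslie}, actions may be mixed. The initial action $a(1)$ is arbitrary, and the empirical distributions are given by $q(1)=a(1)$ and
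\begin{equation}
\label{eq_q}
q(t+1)=q(t)+\gamma_t\big(a(t+1)-q(t)\big).
\end{equation}
We assume:\footnote{The bound $\gamma_t\leq 1/2$ restricts only finitely many terms, and it holds for the usual choice $\gamma_t=1/(t+1)$. It is used only in the counterexamples.}
\begin{assumption}
\label{a_step}
The step sizes satisfy $0\leq\gamma_t\leq 1/2$, $\gamma_t\to0$, and $\tau_t:=\sum_{s<t}\gamma_s\to\infty$.
\end{assumption}

\subsection{Private Partition Setup}
A \emph{partition profile} $\bC=(\cC^1,\ldots,\cC^n)$ assigns a partition $\cC^i$ of $N$ to each player $i$. It is \emph{common} if all the $\cC^i$ are equal. Let $C^i(j)$ be the class of $\cC^i$ that contains $j$. We call $C_i:=C^i(i)$ the \emph{own class} of player $i$, and put $k_i:=|C_i|$.

A game is \emph{compatible} with $\bC$ if every $\cC^i$ is permutation invariant. Let $\cJ$ be the finest partition that is refined by all the $\cC^i$. The transpositions along the edges of a connected graph generate all permutations of its vertices, so a game is compatible if and only if $\cJ$ is permutation invariant. Symmetric games are compatible with every profile.

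Given $p\in\Delta^n$, player $i$ forecasts player $j$ by the centroid
$$\bar p^{\,i}_j:=|C^i(j)|^{-1}\sum_{l\in C^i(j)}p_l .$$
Her perceived payoff vector is $g_i(p):=\big(U(y_i,\bar p^{\,i}_{-i})\big)_{y_i\in Y_i}$. We call $\alpha\in\Delta_i$ an \emph{$\epsilon$-best response at $p$} if $\langle\alpha,g_i(p)\rangle\geq\max g_i(p)-\epsilon$, and a best response if this holds with $\epsilon=0$. The set of mean-centric equilibria is
$$MCE:=\{p\in\Delta^n:\ p_i \text{ is a best response at } p,\ \forall i\}.$$
For a common profile this is the set studied in \cite{source}. Let $SNE$ be the set of Nash equilibria that are constant on each class of $\cJ$. All forecasts are correct at such points, so $SNE\subseteq MCE$.

\section{ECFP with Private Partitions}
\label{sec_main}
A sequence satisfying \eqref{eq_q} is an \emph{ECFP process} if each $a_i(t+1)$ is an $\epsilon_t$-best response at $q(t)$, where we assume:
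\begin{assumption}
\label{a_eps}
The errors satisfy $\epsilon_t\to0$.
\end{assumption}
We say that the process \emph{learns} if $d(q(t),MCE)\to0$. If $q(t)$ has a limit $p$, then $\langle a_i(t),g_i(p)\rangle\to\max g_i(p)$, and averaging gives $p\in MCE$. Hence a process that does not learn has no limit.

A \emph{logit process} is one in which $a_i(t+1)$ gives each action $y_i$ probability proportional to $\exp(\beta_t\, g_i(q(t))_{y_i})$, where
$$\beta_t>0,\qquad \beta_t\to\infty,\qquad \log\beta_t=o(\tau_t).$$
For example, one may take $\beta_t=1+\tau_t$. This is an ECFP process with $\epsilon_t=\beta_t^{-1}\max_i\log|Y_i|$. It is the analog of stochastic FP with vanishing smoothing \cite{leslie}.

To state the classification, we record what a player believes when some players behave alike. Let $\cR=\{R_1,\ldots,R_r\}$ be a partition of $N$. We call its elements \emph{blocks}, to distinguish them from the classes used in forecasts. Let $n_c:=|R_c|$, and let $\sigma(i)$ be the index of the block containing $i$. Introduce a variable $w_c$ for each block, and define
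\begin{equation}
\label{eq_view}
\ell_{ij}(w):=\sum_{c=1}^r\frac{|C^i(j)\cap R_c|}{|C^i(j)|}\,w_c,\qquad \ell_i:=\ell_{ii},\qquad \pi_i:=\prod_{j\neq i}\ell_{ij}.
\end{equation}
If all players in $R_c$ use the strategy $w_c$, then $\ell_{ij}$ is player $i$'s forecast of player $j$. By unique factorization, the polynomial $\pi_i$ encodes the multiset of her forecasts of her opponents. We call it her \emph{view} of $\cR$. For every $i$,
\begin{equation}
\label{eq_sum}
\sum_{j\in N}\ell_{ij}(w)=\sum_c n_cw_c=:s(w).
\end{equation}

Let $\cS_0$ be the partition into singletons. Let $\cS_{m+1}$ place two players in the same block if and only if they have the same view of $\cS_m$. Views of a coarser partition are obtained by identifying variables, so by induction $\cS_m$ refines $\cS_{m+1}$. The sequence therefore stabilizes at a partition $\cS$ within $n-1$ steps.

\begin{definition}
The profile $\bC$ is \emph{coherent} if $\cS=\cJ$. It is \emph{exceptional} if $n=3$ and, up to renumbering the players,
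$$\cC^1=\cC^2=\{\{1,2,3\}\},\qquad \cC^3=\{\{1,3\},\{2\}\}.$$
\end{definition}

Coherence does not depend on the game. It can be tested in polynomial time, since each step compares multisets of rational vectors. Common profiles are coherent, and the exceptional profile is not. The following theorem is the main result.

\begin{theorem}
\label{main}
Assume A.\ref{a_util}--A.\ref{a_eps} hold, and let $\bC$ be a partition profile.\\
(i) If $\bC$ is common or $n=2$, then every ECFP process learns in every compatible game.\\
(ii) If $n\geq3$ and $\bC$ is either exceptional, or coherent but not common, then every logit process learns in every compatible game. However, there is a compatible game in which, for each step-size sequence, some ECFP process with $\epsilon_t\equiv0$ does not learn.\\
(iii) In all other cases, there are a finite action set, a nonempty open subset of the symmetric games on that action set, and a compact neighborhood $\Omega\subset\Delta^n$ of a pure action profile, with the following property. In each of these games $\Omega\cap MCE=\emptyset$, and every ECFP process with $q(1)\in\Omega$ and $\sup_t\epsilon_t\leq1$ stays in $\Omega$ forever.

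Moreover, if $\bC$ is coherent, then every logit process in a compatible game satisfies $d(q(t),SNE)\to0$.
\end{theorem}

The bound $1$ in (iii) is a normalization, since utilities may be rescaled. Thus (iii) applies to exact best responses with any tie-breaking rule and, after rescaling, to any given logit schedule.

For $n\geq3$, both scenarios of the introduction fall under (iii). In each of them $\cJ=\{N\}$, while some player's own class is a singleton. By Lemma \ref{lem_view} below, that player is alone in her block of $\cS$.

Better information can either destroy or restore learning. Let four players start from the common partition $\{\{1,2\},\{3,4\}\}$. If player 4 tracks players 1 and 2 separately, the profile is coherent: players 1 and 2 merge in $\cS_1$, and players 3 and 4 merge in $\cS_2$. If, in addition, player 2 tracks players 3 and 4 separately, then nobody merges and (iii) applies. If player 1 then does the same as player 2, coherence is restored.

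The convergence statements are proved in Section \ref{sec_conv}, by showing that the blocks of $\cS$ synchronize. Most of the work lies in (iii), because a symmetric utility function cannot refer to the identity of a player. Proposition \ref{prop_roles} shows that players can nevertheless be held in distinct roles through differences in their forecasts, and that two of these roles perceive their interaction differently. Proposition \ref{prop_trap} turns this difference into a pursuit around a circle.

\section{Convergence and Synchronization}
\label{sec_conv}
We call a partition $\cR$ \emph{inner} if $R_{\sigma(i)}\subseteq C_i$ for every player $i$. An inner partition refines $\cJ$, and every refinement of an inner partition is inner.

\begin{lemma}
\label{lem_view}
Every $\cS_m$ is inner. In a compatible game, if $i,j$ lie in one block of $\cS_{m+1}$ and $p$ is constant on the blocks of $\cS_m$, then $g_i(p)=g_j(p)$.
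\end{lemma}
\begin{proof}
The partition $\cS_0$ is inner. Suppose that $\cR=\cS_m$ is inner and $\pi_i=\pi_j$. By unique factorization and \eqref{eq_sum}, there is a permutation $\nu$ of $N$ with $\nu(i)=j$ and $\ell_{il}=\ell_{j\nu(l)}$ for all $l$. In particular, $\ell_i=\ell_j$. Comparing coefficients of $w_{\sigma(i)}$ gives
$$k_j/k_i=|C_j\cap R_{\sigma(i)}|/n_{\sigma(i)}\leq1.$$
By symmetry equality holds, so $i\in C_j$. Hence $\cS_{m+1}$ is inner.

The form $\ell_{il}$ involves only blocks within the $\cJ$-class of $l$. Thus $\nu$ preserves every class of $\cJ$, and $u$ is invariant under $\nu$. This gives $g_i(p)=g_j(p)$.
\end{proof}

\begin{lemma}
\label{lem_sync}
For a logit process in a compatible game, $q_i(t)-q_j(t)\to0$ whenever $i,j$ lie in one block of $\cS$.
\end{lemma}
\begin{proof}
We show by induction that the differences within the blocks of $\cS_m$ are $O(\exp(-2^{-m}\tau_t))$. This is trivial for $m=0$. Let $i,j$ lie in one block of $\cS_{m+1}$, and put $c=2^{-m-1}$. The maps $g_i,g_j$ are Lipschitz, so Lemma \ref{lem_view} gives $\|g_i(q(t))-g_j(q(t))\|=O(e^{-2c\tau_t})$. The logit map has Lipschitz constant $O(\beta_t)=O(e^{c\tau_t})$. Hence, for some $K\geq1$,
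$$\|a_i(t+1)-a_j(t+1)\|\leq Ke^{-c\tau_t},\qquad t\geq1.$$
Since $2K(1-\gamma_t)+K\gamma_t\leq 2Ke^{-c\gamma_t}$, induction on $t$ in \eqref{eq_q} gives $\|q_i(t)-q_j(t)\|\leq2Ke^{-c\tau_t}$.
\end{proof}

\begin{prop}
\label{prop_conv}
The convergence statements of Theorem \ref{main} hold.
\end{prop}
\begin{proof}
In each case we give a polynomial $\Phi$ whose partial gradients are positive multiples of the perceived payoff vectors. Lemma \ref{lem_ascent} (see appendix) then shows that all limit points lie in $MCE$.

For a common profile, let $\bar p$ be the joint strategy in which each player is replaced by her centroid, and let $\Phi(p)=U(\bar p)$. Permutation invariance gives $\nabla_{p_i}\Phi=g_i$. This case is the result of \cite{source}.

For $n=2$, the only other profile, up to renumbering, has $\cC^1=\{\{1\},\{2\}\}$ and $\cC^2=\{N\}$. Here $\Phi(p)=U(p_1,p_2)+\frac12U(p_2,p_2)$ has partial gradients $g_1$ and $2g_2$.

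For a logit process and a coherent profile, let $\bar q(t)$ be formed from the centroids of $\cJ$. Lemma \ref{lem_sync} gives $q(t)-\bar q(t)\to0$. The process is therefore an ECFP process for the common partition $\cJ$, with other vanishing errors. Each limit point $p$ is a mean-centric equilibrium for that partition and satisfies $p=\bar p$. Hence $p\in SNE$.

For a logit process and the exceptional profile, Lemma \ref{lem_sync} gives $q_1(t)-q_2(t)\to0$. At $p=(x,x,y)$ the perceived payoffs are
$$g_1=g_2=\tfrac19U(\cdot,2x+y,2x+y),\qquad g_3=\tfrac12U(\cdot,x,x+y).$$
The polynomial $\Phi(x,y)=U(2x+y,2x+y,2x+y)-U(y,y,y)$ has partial gradients $54g_1$ and $24g_3$. We apply Lemma \ref{lem_ascent} to $(q_1(t),q_3(t))$.
\end{proof}

If ties may be broken arbitrarily, players with equal payoff vectors need not synchronize. They can then keep disturbing a player who distinguishes between them.

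\begin{prop}
\label{prop_ties}
The nonconvergence statement of Theorem \ref{main}(ii) holds.
\end{prop}
\begin{proof}
Suppose first that $\bC$ is coherent but not common. Then $\cJ=\cS$ is inner, so every own class is a class of $\cJ$. Some $\cC^i$ must therefore split a class $D\in\cJ$ that is disjoint from $C_i$. Choose a nonzero vector $\xi\in[-1,1]^D$ that has zero sum and is constant on each class of $\cC^i$ in $D$. Give all players the actions $\pm1$, and let
$$u(y)=\Big(\sum_{j\in C_i}y_j\Big)\Big(\tfrac14\|\xi\|^2+\sum_{j,l\in D,\ j\neq l}y_jy_l\Big),$$
where the last sum is over ordered pairs. Let $X$ be the set of joint strategies at which the vector of mean actions on $D$ is $h\xi$ for some $h\in[0,1]$. On $X$ the centroid of $D$ has mean zero, so the players in $D$ are indifferent. The coefficient of $y_i$ in player $i$'s perceived payoff is $(\frac14-h^2)\|\xi\|^2$. Let $f$ be her mean action. In each round, let the players in $D$ use means $e\xi$, where $e\in\{0,1\}$ is chosen below, and let the others use any best response.

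For the exceptional profile, use actions $(\xi_j,\eta_j)\in\{\pm1\}^2$ and $u=\sum_{j\neq l}\xi_j\eta_l$. Let $X$ be the set of joint strategies at which players $1,2,3$ have means
$$(-f,\,2h-1),\qquad(0,\,1-2h),\qquad(f,\,0),$$
with $h\in[0,1]$ and $f\in[-1,1]$. On $X$, players 1 and 2 are indifferent among all actions, and player 3 perceives the payoff $(\frac12-h)\xi_3$ up to a constant. Thus, for either $e\in\{0,1\}$, there is a joint best response in $X$ whose $h$-coordinate is $e$.

In both games, a process started in $X$ stays there, and $h$ is updated to $(1-\gamma_t)h+\gamma_te$. The player controlling $f$ strictly prefers $+1$ when $h<\frac12$, and $-1$ when $h>\frac12$. Use $e=0$ until $f\geq0$, which takes finitely many rounds. Then use $e=1$ until the product $P$ of the factors $1-\gamma_t$ in this phase first satisfies $P\leq\frac13$. At that time $P\geq\frac16$, $1-h\leq P$, and $1+f\geq P$. Repeating the two phases, the process visits $X\cap\{h\geq\frac23,\ f\geq-\frac56\}$ infinitely often. This compact set is disjoint from the closed set $MCE$.
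\end{proof}

\section{Enforceable Partitions}
\label{sec_enf}
This section concerns only the polynomials \eqref{eq_view}. We write $\partial_c$ for the partial derivative in the $c$-th variable, and $\lambda[c]$ for the $c$-th coefficient of a linear form $\lambda$.

\begin{definition}
(a) A partition $\cR$ is \emph{enforceable} if there is a linear functional $L$ on the real forms of degree $n$ in $w$ such that
$$L\big((w_{\sigma(i)}-w_c)\pi_i\big)>0\qquad\text{for all } i\in N,\ c\neq\sigma(i).$$
(b) It is \emph{equitable} if all players in each block $R_c$ have the same view $\pi_{(c)}$. In this case, two blocks $R_b\neq R_c$ are \emph{twisted} if $\partial_c\pi_{(b)}$ and $\partial_b\pi_{(c)}$ are linearly independent.
\end{definition}

To interpret (a), let each player $j$ announce a label $c_j\in\{1,\ldots,r\}$, and let the common utility be $L(\prod_jw_{c_j})$. This game is symmetric. Enforceability says that announcing one's own block is a strict mean-centric equilibrium. Equitable partitions are analogous to the balanced partitions of coupled cell networks \cite{stewart}. By construction, $\cS$ is equitable and its blocks have distinct views.

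To interpret twisting, consider scenario (i) with three players and singleton blocks. Player 1 believes that the labels $(1,2,2)$ can occur, while player 2 believes that $(1,2,1)$ can occur. The utilities attached to these two outcomes can be chosen independently, so the two players need not perceive a common interest. Algebraically, $\partial_2\pi_{(1)}=(w_2+w_3)/2$ and $\partial_1\pi_{(2)}=(w_1+w_3)/2$ are independent.

\begin{prop}
\label{prop_roles}
If $n\geq3$ and $\bC$ is neither coherent nor exceptional, then there is an enforceable, equitable partition with two twisted blocks.
\end{prop}

We study enforceability by duality, in the spirit of the cyclical monotonicity test for incentive compatibility \cite{rochet}. Gordan's theorem states that finitely many vectors admit a linear functional positive on all of them if and only if no nontrivial nonnegative combination of them vanishes. Thus $\cR$ fails to be enforceable if and only if there is a \emph{relation}
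\begin{equation}
\label{eq_rel}
\sum_{i\in N}\lambda_i\pi_i=0,\qquad \lambda_i:=\sum_{c\neq\sigma(i)}\mu_{ic}\,(w_{\sigma(i)}-w_c),
\end{equation}
in which the numbers $\mu_{ic}\geq0$ are not all zero.

Put $w=\one+x$ and $Q_i:=\sum_{j\notin C_i}\ell_{ij}^2$. Expanding $\log\pi_i$ and using \eqref{eq_sum} gives
$$e^{-s(x)}\pi_i(\one+x)=1-\ell_i(x)-\tfrac12\big[(k_i-2)\ell_i(x)^2+Q_i(x)\big]+O(\|x\|^3).$$
Since $\lambda_i(\one+x)=\lambda_i(x)$, every relation satisfies the polynomial identities
\begin{align}
\sum\nolimits_i\lambda_i&=0,\label{eq_1}\\
\sum\nolimits_i\lambda_i\ell_i&=0,\label{eq_2}\\
\sum\nolimits_i\lambda_i\big[(k_i-2)\ell_i^2+Q_i\big]&=0.\label{eq_3}
\end{align}
Form a directed graph on the blocks, with an edge $\sigma(i)\to c$ whenever $\mu_{ic}>0$. By \eqref{eq_1}, the weight entering each vertex equals the weight leaving it. Hence every connected component is strongly connected. We identify a component with the set of players in its blocks. The forms $\lambda_i$ from different components involve disjoint variables, so an identity $\sum_if(i)\lambda_i=0$ with real coefficients holds on each component separately.

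\begin{lemma}
\label{lem_max}
Fix a relation. In (i) and (ii), let $K$ be a component, and let $f:K\to\mathbb{R}$ satisfy $\sum_{i\in K}f(i)\lambda_i=0$.\\
(i) If $f\geq0$ and the zero set of $f$ is a nonempty union of blocks, then $f\equiv0$.\\
(ii) If $f$ is constant on each block, then $f$ is constant.\\
(iii) If $\cR$ is inner and $\lambda_i[c]\neq0$, then $R_c\subseteq C_i$.
\end{lemma}
\begin{proof}
Proof of (i): If $f$ vanishes on $R_c$, the $c$-th coefficient of the identity gives $\sum_{i\in K\setminus R_c}\mu_{ic}f(i)=0$. Hence $f$ vanishes on every block with an edge into $c$. Strong connectivity completes the argument.

Proof of (ii): By \eqref{eq_1}, we may apply (i) to $f-\min f$.

Proof of (iii): The coefficient of $x_c^2$ in \eqref{eq_2} is
\begin{equation}
\label{eq_diag}
\sum\nolimits_i\lambda_i[c]\,\ell_i[c]=0.
\end{equation}
Dividing by $n_c$ and summing over $c$ gives
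$$\sum_i\sum_{c\neq\sigma(i)}\frac{\mu_{ic}}{k_i}\Big(1-\frac{|C_i\cap R_c|}{n_c}\Big)=0.$$
All terms are nonnegative, so all of them vanish.
\end{proof}

The next lemma is the main step. It holds for every partition profile.

\begin{lemma}
\label{lem_seed}
There is an inner, enforceable partition.
\end{lemma}
\begin{proof}
Consider the inner partitions for which $\ell_i$ depends only on $\sigma(i)$. The partition into singletons is one of them. Let $\cR$ be one with the fewest blocks, and suppose that it has a relation. We show that the components form a partition of the same kind. Since the graph has an edge, this contradicts minimality.

The number $k_i=n_{\sigma(i)}/\ell_i[\sigma(i)]$ is constant on blocks. By Lemma \ref{lem_max}(iii), identity \eqref{eq_diag} reads $n_c\sum_i\lambda_i[c]/k_i=0$ for every $c$. By Lemma \ref{lem_max}(ii), $k_i$ is constant on components.

Let $K$ be a component with at least two blocks, and let $k$ be the value of $k_i$ on $K$. Lemma \ref{lem_max}(iii) gives $k\geq2$. Fix a block $R_d\subseteq K$, and set the variables outside $K$ to zero. The sums below are then over $i\in K$. Applying $\partial_d$ to \eqref{eq_2} gives
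\begin{equation}
\label{eq_swap}
\sum\nolimits_i\lambda_i[d]\,\ell_i=-\sum\nolimits_i\ell_i[d]\,\lambda_i .
\end{equation}
If $\lambda_i[d]\neq0$, then $R_d\subseteq C_i$, so that $\ell_i[d]=n_d/k$ and $\partial_dQ_i=0$. Applying $\frac12\partial_d^2$ to \eqref{eq_3} therefore gives
$$\sum_i\Big[(k-2)\ell_i[d]^2+\sum_{j\notin C_i}\ell_{ij}[d]^2\Big]\lambda_i+2(k-2)\frac{n_d}{k}\sum_i\lambda_i[d]\,\ell_i=0.$$
Substituting \eqref{eq_swap} and using \eqref{eq_1} to complete the square, we obtain $\sum_if(i)\lambda_i=0$ with
$$f(i):=(k-2)\Big(\ell_i[d]-\frac{n_d}{k}\Big)^2+\sum_{j\notin C_i}\ell_{ij}[d]^2\geq0.$$
Now $f(i)=0$ if and only if $R_d\subseteq C_i$, that is, if and only if $\ell_i[d]=n_d/k$. This condition depends only on $\sigma(i)$, and it holds on $R_d$. By Lemma \ref{lem_max}(i), it holds throughout $K$. Since $d$ was arbitrary, the partition into components is inner.

Finally, restore all variables and let $K'$ be any component. The operator $\sum_{d:R_d\subseteq K'}\partial_d$ annihilates every $\lambda_i$. Applying it to \eqref{eq_2} gives
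$$\sum\nolimits_i\frac{|C_i\cap K'|}{k_i}\,\lambda_i=0.$$
By Lemma \ref{lem_max}(ii), these coefficients are constant on components. They are the coefficients of $\ell_i$ for the partition into components, which is therefore of the required kind.
\end{proof}

\begin{lemma}
\label{lem_refine}
Every enforceable partition has an enforceable, equitable refinement.
\end{lemma}
\begin{proof}
Let $\cR$ be enforceable, and obtain $\cR'$ by splitting each block according to its members' views $\pi_i$ of $\cR$. It suffices to show that $\cR'$ is enforceable, since repeated splitting ends at an equitable partition.

Suppose that $\cR'$ has a relation $\sum_i\lambda_i'\pi_i'=0$. Replace the variable of each block of $\cR'$ by the variable of its parent block in $\cR$. This turns $\pi_i'$ into $\pi_i$. Since $\cR$ has no relation, every edge joins two blocks with the same parent. Hence all $\lambda_i'$ vanish at the points obtained by this substitution. The differential of the relation at such a point is $\sum_i\pi_i(w)\lambda_i'=0$. By Lemma \ref{lem_max}(ii), $\pi_i(w)$ is constant on components for every $w$. But distinct blocks with the same parent have distinct views of $\cR$. The graph thus has no edge, a contradiction.
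\end{proof}

\begin{lemma}
\label{lem_closure}
If $\cJ$ is inner, then $\cS$ is enforceable.
\end{lemma}
\begin{proof}
Here every own class is a class of $\cJ$. Suppose that $\cS$ has a relation, and fix $D\in\cJ$. By Lemma \ref{lem_max}(iii), each $\lambda_i$ involves only blocks in $C_i$. For $i\in D$, write $\pi_i=\ell_i^{|D|-1}\rho_i$. The form $\ell_i$ is the same for all $i\in D$, and $\rho_i$ involves only blocks outside $D$.

Take any $w$ with $w_c=1$ for all blocks in $D$. Differentiate \eqref{eq_rel} at $w$ in a direction $x$ that is supported on these blocks and has $s(x)=0$. A term with $j\notin D$ depends on these variables only through $\prod_{l\in D}\ell_{jl}$, whose derivative is $\sum_{l\in D}\ell_{jl}(x)=s(x)=0$. We are left with
$$\sum_{i\in D}\rho_i(w)\lambda_i(x)=0.$$
The restriction $s(x)=0$ may be dropped, because adding a constant to the coordinates in $D$ does not change $\lambda_i(x)$. By Lemma \ref{lem_max}(ii), $\rho_i$, and hence $\pi_i$, is constant on each component in $D$. The blocks of $\cS$ have distinct views, so there is no edge in $D$. Since $D$ was arbitrary, this is a contradiction.
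\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_roles}]
Lemmas \ref{lem_seed} and \ref{lem_refine} give an inner, enforceable, equitable partition $\cR$. If it has no twisted blocks, then $\cR=\cJ$ by Lemma \ref{lem_twist} (see appendix). In that case $\cJ$ is inner, so $\cS$ is enforceable by Lemma \ref{lem_closure}. The partition $\cS$ is also inner and equitable, and $\cS\neq\cJ$. By Lemma \ref{lem_twist}, it has two twisted blocks.
\end{proof}

\section{Trapping Sets of ECFP}
\label{sec_trap}
We now let two twisted blocks play a coordination game on a circle, perturbed so that each block wishes to be slightly ahead of the other. The mechanism resembles Shapley's cycle \cite{shapley} and oscillators coupled with a phase lag \cite{sakaguchi}. The coordination term keeps the players close together, even when they select different near-best responses.

\begin{prop}
\label{prop_trap}
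If there is an enforceable, equitable partition with two twisted blocks, then the conclusion of Theorem \ref{main}(iii) holds.
\end{prop}
\begin{proof}
Let $L$ enforce $\cR$, and let $R_1,R_2$ be twisted. We call their members \emph{active}. For an active player $i$, sums over $j$ run over the twisted block that does not contain $i$. For complex numbers we write $\imath=\sqrt{-1}$, $\langle z,z'\rangle=\mathrm{Re}(\bar zz')$ and $\hat z=z/|z|$.

\emph{Step 1: The game.} Put $H_1:=\partial_2\pi_{(1)}$ and $H_2:=\partial_1\pi_{(2)}$. For active players $i,j$ in different blocks, let
$$h_{ij}:=\frac{|C^i(j)\setminus\{i\}|}{|C^i(j)|}\cdot\frac{\pi_i}{\ell_{ij}}.$$
The product rule gives $\sum_jh_{ij}=H_{\sigma(i)}$. On forms of degree $n-2$, let $\phi$ be evaluation at $\one$. Then $\phi(h_{ij})>0$. Since $H_1,H_2$ are independent, there is a real linear functional $\psi$ with $\psi(H_1)=\phi(H_1)$ and $\psi(H_2)=-\phi(H_2)$. Define
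$$\alpha_{ij}:=\frac{\phi(h_{ij})}{\phi(H_{\sigma(i)})}>0,\qquad \alpha'_{ij}:=\frac{\psi(h_{ij})}{\psi(H_{\sigma(i)})},$$
so that $\sum_j\alpha_{ij}=\sum_j\alpha'_{ij}=1$. Let $\alpha:=\min\alpha_{ij}$ and $B:=\max_i\sum_j|\alpha'_{ij}|$. Fix
$$\kappa:=\min\Big\{\frac{\alpha}{16},\frac1{4B}\Big\},\qquad\theta:=\frac{\kappa^2}{4},\qquad\text{an integer } M\geq\frac{16\pi}{\theta}.$$
An action is a pair $(c,\zeta)$, consisting of a label $c\in\{1,\ldots,r\}$ and an $M$-th root of unity $\zeta$. With $\chi:=\phi+\imath\theta\psi$ and a constant $\Lambda$ chosen below, define the symmetric utility
\begin{equation}
\label{eq_game}
u:=\Lambda\,L\Big(\prod_{l}w_{c_l}\Big)+\mathrm{Re}\sum_{j:\,c_j=1}\ \sum_{j':\,c_{j'}=2}\bar\zeta_j\,\zeta_{j'}\;\chi\Big(\prod_{l\neq j,j'}w_{c_l}\Big).
\end{equation}

\emph{Step 2: The set.} For $p\in\Delta^n$, let $x_i\in\mathbb{C}$ be the mean of $\zeta$ under $p_i$. Let $\Omega_\eta$ be the compact set on which every player $l$ puts mass at most $\eta$ on labels other than $\sigma(l)$, and
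\begin{equation}
\label{eq_omega}
|x_i|\geq1-3\kappa^2,\qquad|x_i-x_{i'}|\leq\kappa\qquad\text{for all active } i,i'.
\end{equation}
For $\eta>0$, this is a neighborhood of the pure profile $((\sigma(l),1))_{l\in N}$. For active $i$, put
$$m_i:=\sum_j\alpha_{ij}x_j,\qquad v_i:=\sum_j(\alpha_{ij}+\imath\theta\alpha'_{ij})x_j .$$
Under \eqref{eq_omega}, every active $x_j$ is within $\kappa$ of $m_i$, and
\begin{equation}
\label{eq_m}
1\geq|m_i|\geq|m_i|^2=\sum_j\alpha_{ij}|x_j|^2-\sum_j\alpha_{ij}|x_j-m_i|^2\geq1-7\kappa^2>\tfrac12 .
\end{equation}
Hence $v_i/m_i=1+\imath\theta(1+\delta_i)$, where $\delta_i:=\sum_j\alpha'_{ij}(x_j-m_i)/m_i$ satisfies $|\delta_i|\leq2B\kappa\leq\frac12$. Since $\theta\leq2^{-10}$, it follows that $v_i\neq0$ and
\begin{equation}
\label{eq_v}
\theta/4\leq\arg(v_i/m_i)\leq2\theta.
\end{equation}

\emph{Step 3: Best responses.} Let $p\in\Omega_0$. In player $i$'s forecast, the label of player $l$ is distributed according to the coefficients of $\ell_{il}$. The first term of \eqref{eq_game} thus contributes $\Lambda L(w_c\pi_i)$ to her perceived payoff from $(c,\zeta)$. The second term is bounded. We may therefore choose $\Lambda$ so that, on $\Omega_0$, each player perceives every action with her own label to be better by at least $2$ than every action with another label.

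For $i\in R_1$, independence of the forecasts shows that the part of the payoff from $(1,\zeta)$ that depends on $\zeta$ is
$$\mathrm{Re}\Big[\bar\zeta\sum_{l\neq i}\chi\Big(\frac{\pi_i}{\ell_{il}}\Big)\frac{1}{|C^i(l)|}\sum_{j\in C^i(l)\cap R_2}x_j\Big]=\Big\langle\zeta,\sum_j\chi(h_{ij})x_j\Big\rangle=\phi(H_1)\langle\zeta,v_i\rangle.$$
For $i\in R_2$, the same calculation with $\chi$ conjugated gives $\phi(H_2)\langle\zeta,v_i\rangle$. So a best response of an active player $i$ uses only roots within distance $\pi/M$ of $\hat v_i$.

Let $z_i$ denote the mean of $\zeta$ under an $\eta$-best response of player $i$ at a point of $\Omega_\eta$. For all sufficiently small $\eta>0$, the payoff gap between labels is at least $1$ throughout $\Omega_\eta$, and $|z_i-\hat v_i|\leq2\pi/M\leq\theta/8$ for all active $i$. Indeed, a sequence of counterexamples with $\eta\to0$ would have a limit contradicting the conclusions on $\Omega_0$. Fix such an $\eta$, and put $\Omega:=\Omega_\eta$. Every $\eta$-best response at a point of $\Omega$ then puts mass at most $\eta$ on other labels. By \eqref{eq_v}, it also satisfies
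\begin{equation}
\label{eq_z}
|z_i-\hat m_i|\leq\kappa^2,\qquad 0<\arg(z_i/m_i)<3\theta\qquad\text{for all active } i.
\end{equation}

\emph{Step 4: Invariance.} Move a point of $\Omega$ toward a joint $\eta$-best response with step $\gamma\leq\frac12$. The bounds on labels are preserved, and $x_i$ becomes $x_i^+=(1-\gamma)x_i+\gamma z_i$.

Since $|m_i-x_i|\leq\kappa$ and $|x_i|^2\geq\frac12$, the angle between $m_i$ and $x_i$ is acute and has squared sine at most $2\kappa^2$. Hence $\langle\hat m_i,\hat x_i\rangle\geq1-2\kappa^2$, and \eqref{eq_z} gives $\langle z_i,\hat x_i\rangle\geq1-3\kappa^2$. It follows that $|x_i^+|\geq\langle x_i^+,\hat x_i\rangle\geq1-3\kappa^2$.

By \eqref{eq_m} and \eqref{eq_z}, $x_i^+$ is within $8\gamma\kappa^2$ of $(1-\gamma)x_i+\gamma m_i$, which is a convex combination of the active $x_j$. For any active $i,i'$, the two convex combinations both give weight at least $\gamma\alpha$ to some common $x_j$. If $i,i'$ are in the same block, take any $j$ in the other twisted block. Otherwise take $j=i'$ and use $1-\gamma\geq\gamma$. Therefore
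$$|x_i^+-x_{i'}^+|\leq(1-\gamma\alpha)\kappa+16\gamma\kappa^2\leq\kappa,$$
and the new point lies in $\Omega$.

\emph{Step 5: Absence of equilibria.} Suppose that $p\in\Omega$ and that every $p_i$ is an $\eta$-best response at $p$. Then \eqref{eq_z} holds with $z_i=x_i$. By \eqref{eq_omega}, the active $x_j$ lie in a sector of angle less than $\pi/2$. Choose an active $i$ with the smallest argument in this sector. Since $m_i$ is a convex combination of active $x_j$, we have $\arg(x_i/m_i)\leq0$. This contradicts \eqref{eq_z}.

Finally, multiply $u$ by $3/\eta$, so that Steps 4 and 5 apply to $3$-best responses. In any symmetric game whose utilities differ from these by less than $1$, every $1$-best response is a $3$-best response of the rescaled game. These games form the required open set.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Proposition \ref{prop_conv} gives (i), the first part of (ii), and the statement about $SNE$. Proposition \ref{prop_ties} gives the second part of (ii). Propositions \ref{prop_roles} and \ref{prop_trap} together give (iii). \hfill$\square$

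\section{Conclusions}
\label{sec_conclusion}
ECFP learns robustly under any permutation-invariant partition that the players share. The paper showed that, with three or more players, sharing is also necessary for this guarantee. It identified the profiles for which a logit response restores learning, namely the coherent profiles and one three-player exception, and showed that every other profile admits a robust trap. In a distributed implementation, the partitions must therefore be checked jointly, even if each one is valid.

The classification concerns guarantees over all compatible games. The games in Theorem \ref{main}(iii) have many actions, and more profiles may be safe in restricted families such as two-action games. We also leave open whether the logit response in Theorem \ref{main}(ii) can always be replaced by exact best responses with a shared tie-breaking rule.

\section*{Appendix}
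The first lemma is a standard combination of a Lyapunov argument with Sard's theorem (cf. \cite{benaim,leslie,source}). We include a proof for completeness.

\begin{lemma}
\label{lem_ascent}
Let $\Phi$ be a polynomial on a polytope $X$, and let $G(x):=\max_{z\in X}\langle\nabla\Phi(x),z-x\rangle$. Assume A.\ref{a_step} holds. Suppose that $x(t+1)=x(t)+\gamma_t(z(t)-x(t))$, where $x(1),z(t)\in X$ and $\langle\nabla\Phi(x(t)),z(t)-x(t)\rangle\geq G(x(t))-o(1)$. Then $G$ vanishes at every limit point of $\{x(t)\}$.
\end{lemma}
\begin{proof}
Taylor's theorem gives
\begin{equation}
\label{eq_ascent}
\Phi(x(t+1))\geq\Phi(x(t))+\gamma_t\big(G(x(t))-o(1)\big).
\end{equation}
Each point of $Z:=\{G=0\}$ is a critical point of $\Phi$ on the affine hull of the smallest face containing it. By Sard's theorem, the critical values of a smooth function have measure zero. Hence the compact set $\Phi(Z)$ has empty interior.

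If $\Phi(x(t))$ does not converge, choose a nondegenerate closed interval $I$ that is disjoint from $\Phi(Z)$ and lies strictly between the lower and upper limits. For large $t$, the increments of $\Phi(x(t))$ are shorter than $I$, and by \eqref{eq_ascent} they are nonnegative when $\Phi(x(t))\in I$. The sequence then cannot cross $I$ downward, a contradiction. Thus $\Phi(x(t))$ converges.

Suppose that $G(x^*)>0$ at a limit point $x^*$. Choose $\delta>0$ so that $G\geq G(x^*)/2$ within distance $2\delta$ of $x^*$. After each visit within distance $\delta$, the steps taken from points within distance $2\delta$ have total step size at least $\delta/\mathrm{diam}(X)$ before the first exit. By \eqref{eq_ascent}, $\Phi(x(t))$ rises by a fixed amount after arbitrarily late times. This contradicts convergence.
\end{proof}

\begin{lemma}
\label{lem_twist}
Suppose that $n\geq3$ and $\bC$ is not exceptional. If $\cR$ is inner, enforceable and equitable, and has no twisted blocks, then $\cR=\cJ$.
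\end{lemma}
\begin{proof}
In this proof the subscripts $a,b,c$ refer to blocks, and $\pi_a:=\pi_{(a)}$. Enforceability implies that the $\pi_a$ are distinct. By \eqref{eq_sum}, $\pi_i$ determines $\ell_i$. Hence $\ell_i$ and $k_i$ have common values $\ell_a$ and $k_a$ on $R_a$, and $\ell_a[a]=n_a/k_a$. Write
$$\pi_a=\ell_a^{k_a-1}\rho_a,\qquad\Pi_a:=\ell_a\pi_a .$$
The form $\rho_a$ is free of $w_b$ if and only if the own classes of the players in $R_a$ contain $R_b$. In particular, it is free of $w_a$, so $\partial_a\Pi_a=n_a\pi_a$.

Let $\propto$ denote equality up to a nonzero constant. For $a\neq b$, the form $\partial_b\pi_a$ is nonzero. The absence of twisted blocks therefore means that
\begin{equation}
\label{eq_prop}
\partial_b\pi_a\propto\partial_a\pi_b,\qquad\text{or equivalently,}\qquad\partial_a\partial_b\Pi_a\propto\partial_a\partial_b\Pi_b .
\end{equation}
We use two facts about monomials, where $W:=\prod_cw_c^{n_c}$.\\
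(a) By \eqref{eq_prop}, $\Pi_a$ and $\Pi_b$ contain the same monomials divisible by $w_aw_b$.\\
(b) If a player $i\in R_a$ has a class meeting both $R_b$ and $R_c$, then $\Pi_a$ contains $Ww_b/w_c$. To see this, choose $w_{\sigma(j)}$ from each factor $\ell_{ij}$, except that $w_b$ is chosen for one $j\in R_c$ in that class. No cancellation occurs, since all coefficients are nonnegative.

We claim that $\ell_a=w_a$ for every $a$. Suppose instead that $\ell_a$ involves $w_b$ for some $b\neq a$, and write $x=w_a$ and $y=w_b$. Then $k_a\geq n_a+1$, and
$$\partial_y\pi_a=\ell_a^{k_a-2}G_a,\qquad G_a:=(k_a-1)\ell_a[b]\,\rho_a+\ell_a\,\partial_y\rho_a .$$

\emph{Case 1: $\ell_b$ is free of $x$.} By \eqref{eq_prop}, $\partial_y\pi_a\propto\ell_b^{k_b-1}\partial_x\rho_b$. This is a product of a polynomial free of $x$ and a polynomial free of $y$, so it is not divisible by $\ell_a$. Hence $k_a=2$, $n_a=1$, $\ell_a=(x+y)/2$, and
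$$2\partial_y\pi_a=\partial_y(y\rho_a)+x\,\partial_y\rho_a .$$
In a product of this kind, the nonzero coefficients of the powers of $x$ all have the same degree in $y$. This forces $\partial_y\rho_a=0$, and hence $n_b=1$. Now $\ell_b^{k_b-1}\partial_x\rho_b\propto\rho_a$ is free of $x$ and $y$. Thus $k_b=1$ and $\rho_b$ has degree one in $x$, which means that the player in $R_b$ places the player in $R_a$ in a singleton class. With $F:=\rho_a$, we obtain
\begin{equation}
\label{eq_case1}
n_a=n_b=1,\qquad\Pi_a\propto(x+y)^2F,\qquad\Pi_b\propto xyF.
\end{equation}

\emph{Case 2: $\ell_b$ involves $x$.} If $\ell_a=\ell_b$, then the coefficient comparison in Lemma \ref{lem_view} shows that $k_a=k_b$ and that $\rho_a,\rho_b$ are free of $x,y$. Then \eqref{eq_prop} gives $\pi_a\propto\pi_b$, and evaluation at $\one$ gives $\pi_a=\pi_b$. This is impossible, so $\ell_a$ and $\ell_b$ are coprime.

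Define $G_b$ symmetrically. By \eqref{eq_prop}, $\ell_a^{k_a-2}$ divides $G_b$. The degree of $G_b$ in $y$ is at most one. It is zero if $n_a=1$, because $\rho_b$ is then free of $x$. So either $n_a=1$ and $\ell_a=(x+y)/2$, or $n_a=2$ and $\ell_a=(2x+y)/3$. The corresponding statement holds for $b$. Since $\ell_a\neq\ell_b$, we may assume that $n_a=2$, and then $G_b$ vanishes on $y=-2x$.

If $n_b=2$, this says that $2\rho_b=3x\,\partial_x\rho_b$, which no nonzero polynomial satisfies. So $n_b=1$, and it says that $\rho_b=x\,\partial_x\rho_b$. Hence $\rho_b=xF$ with $F$ free of $x,y$. Now \eqref{eq_prop} reads $(2x+y)\rho_a\propto(2x+y)F$, and we obtain
\begin{equation}
\label{eq_case2}
n_a=2,\quad n_b=1,\qquad\Pi_a\propto(2x+y)^3F,\qquad\Pi_b\propto x(x+y)^2F.
\end{equation}

\emph{Excluding both cases.} Let $E:=R_a\cup R_b$. If $E=N$, then \eqref{eq_case1} gives $n=2$, and \eqref{eq_case2} gives the exceptional profile. So there is a third block $R_c$. Let $f_a(x,y)$ and $f_b(x,y)$ be the factors multiplying $F$ above. Every monomial of $\Pi_a$ or $\Pi_b$ has degree $|E|$ in $(x,y)$.

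Suppose that a player in $R_c$ has a class meeting both $E$ and its complement. By (b), $\Pi_c$ contains a monomial that is divisible by $w_c$ and has degree $|E|-1\geq1$ in $(x,y)$. This contradicts (a). Hence $\Pi_c=f(x,y)F'$, where $F'$ is free of $x,y$ and $f$ comes from a partition of $E$. Up to a constant, $f$ is $xy$ or $(x+y)^2$ in Case 1, and it is $x^2y$, $x(x+y)^2$ or $(2x+y)^3$ in Case 2.

Applying \eqref{eq_prop} to the pairs $(a,c)$ and $(b,c)$ gives $\partial_xf\propto\partial_xf_a$ and $\partial_yf\propto\partial_yf_b$. By inspection of the two lists, the first condition forces $f\propto f_a$. The second then fails, because $x$ divides $\partial_yf_b$ but not $\partial_yf_a$. This proves the claim.

By the claim, the own class of each player is her block, and $\Pi_b$ has degree $n_b$ in $w_b$. Suppose that a player in $R_a$ has a class meeting two distinct blocks $R_b,R_c$. Both differ from $R_a$. By (b) and (a), $\Pi_b$ contains $Ww_b/w_c$, whose degree in $w_b$ is $n_b+1$. This is a contradiction, so every $\cC^i$ refines $\cR$. Thus $\cJ$ refines $\cR$. Since $\cR$ is inner, $\cR=\cJ$.
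\end{proof}

\end{document}
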